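# Deep Structured Teams with an Inexact Deep Measurement: A Sharp Logarithmic Law for the Cost of Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quadratic Gaussian (LQG) deep structured team attains the centralized optimum when its agents share one linear regression of their measurements. We ask what is lost when this regression is broadcast with a memoryless error of relative size $\sigma$, either Gaussian noise or rounding, that is the same for all agents. We study the stationary average-cost problem with $n\ge3$ equally weighted agents. If the local LQG compensator is stable, the loss per agent is $O(\sigma^2/n)$. If it is unstable and generic spectral conditions hold, the least loss over all measurable strategies has exact order $\log n/(n\log(n/\sigma))$, uniformly in $n$ and in small $\sigma$. Under the same conditions and with Gaussian error, the best linear strategy has a loss of order $1/(n+\log(1/\sigma))$, which is larger by a factor of up to $n/\log n$. For fixed nonzero influence factors that need not be equal, the least loss in the unstable case has order $1/\log(1/\sigma)$. The lower bounds compare entropies across scales, and the optimal order is attained by a lattice strategy.

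## I. Introduction

Large networks are often coordinated through a single aggregate signal, such as a total load or an average position. The resulting information structure is non-classical, and such structures are hard even for LQG models [2]. Quantizing strategies can beat linear ones by an unbounded factor [3], and constant-factor solutions over an infinite horizon are known for few models, notably the scalar two-controller problem [4]. For large populations, a typical guarantee is an upper bound of order $1/n$ on the loss per agent [5].

Arabneydi and Aghdam [1] found an exactly solvable class. In their deep structured teams, each agent sees its own noisy measurement $y^i_t$ and the deep measurement $\bar y_t=\frac1n\sum_i\alpha_iy^i_t$. It feeds $\Delta y^i_t=y^i_t-\alpha_i\bar y_t$ to a local compensator and $\bar y_t$ to a global one, and the team attains the centralized optimum. The dimension of the shared signal does not depend on $n$.

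In this paper we ask how *precise* that signal must be. All agents receive the same slightly inexact value, so they never disagree about it. The error nevertheless breaks the identity $\sum_i\alpha_i\Delta y^i_t=0$ of [1, Lemma 4]. The weighted sum of the local compensator states, which should vanish, is then driven by the error without any feedback. LQG compensators can be unstable, and for some plants every stabilizing compensator is [9]. In that case the sum diverges, although no agent can compute it.

We determine how well the team can repair this. For $n\ge3$ equal influence factors, small $\sigma$, and Assumptions 1–3 below, the loss per agent has the following exact orders.

| Class of strategies | Loss per agent |
|---|---|
| All measurable strategies (Gaussian or rounding error) | $\dfrac{\log n}{n\log(n/\sigma)}$ |
| Linear, possibly time-varying (Gaussian error) | $\dfrac1{n+\log(1/\sigma)}$ |

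Thus a polynomially small error leaves a loss of order $1/n$. Beyond that point, the loss is only inversely proportional to the number of correct digits.

The closest earlier work known to us concerns network realizations of linear controllers [6], [7]. Naghnaeian, Voulgaris and Elia [7] point out that noise on the links between subcontrollers can destabilize an implementation, and give convex conditions for linear designs that avoid this. Here we find the least cost of such noise over all strategies, including those that signal through the plant. The answer differs from single-controller rate–cost tradeoffs [8], where the excess cost decays exponentially in the number of bits.

Several ingredients of the proofs come from elsewhere. The link between unstable poles and entropy rates is classical in feedback communication [10]. Lemma 8(a) is the usual heat-flow argument for entropy subadditivity [11], [12]. The idea that sums gain entropy, and that the gain can be located scale by scale, is found in [13], [14]. Using a code that is closed under addition to convey a sum goes back to [15].

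Section II states the problem. Section III derives the lower bound in five steps. Section IV gives the main theorem and two extensions, and Section V concludes.

## II. Problem formulation

We write $X\lesssim Y$ or $X=O(Y)$ when the implied constant depends only on the model matrices, and not on $n$, $\sigma$, the horizon or the strategy. The symbol $\asymp$ denotes a two-sided bound. A *stable filter* is a causal rational filter with poles in the open unit disc and zero initial state. Entropy and mutual information are denoted by $h$ and $\mathcal I$. Bold letters stack the variables of all agents.

Let $n\ge3$, and let the influence factors $\alpha_i\ne0$ satisfy $\frac1n\sum_i\alpha_i^2=1$. A bar over a signal denotes its regression, as in $\bar x_t=\frac1n\sum_i\alpha_ix^i_t$. The time-invariant version of the model of [1] is

$$
\begin{aligned}
x^i_{t+1}&=Ax^i_t+Bu^i_t+Ew^i_t+\alpha_i(\bar A\bar x_t+\bar B\bar u_t+\bar E\bar w_t),\\
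y^i_t&=Cx^i_t+Sv^i_t+\alpha_i(\bar C\bar x_t+\bar S\bar v_t),
\end{aligned}
$$

with $x^i_t\in\mathbb R^{d_x}$, $y^i_t\in\mathbb R^{d_y}$, and mutually independent noises $w^i_t\sim\mathcal N(0,\Sigma^w)$ and $v^i_t\sim\mathcal N(0,\Sigma^v)$. The cost is $J_n=\limsup_T\frac1T\sum_{t=1}^T\mathbb E c_t$, where

$$
c_t=\frac1n\sum_i\big((x^i_t)^\top Qx^i_t+(u^i_t)^\top Ru^i_t\big)+\bar x_t^\top\bar Q\bar x_t+\bar u_t^\top\bar R\bar u_t .
$$

The unbarred matrices form the *local system*. The *global system* has matrices $A^\circ=A+\bar A$, $B^\circ=B+\bar B$, and so on, with the same $\Sigma^w$ and $\Sigma^v$.

**Assumption 1.** In both systems, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $Q$, $R$, $E\Sigma^wE^\top$ and $S\Sigma^vS^\top$ are positive definite.

For the local system, let $\theta$ be the stationary optimal state-feedback gain and $\Sigma$ the stationary prediction error covariance. Put $\Omega=C\Sigma C^\top+S\Sigma^vS^\top$, $L=\Sigma C^\top\Omega^{-1}$, and

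$$
F=A(\mathbf I-LC),\quad H=\theta(\mathbf I-LC),\quad K=\theta L,\quad \Phi=F+BH,\quad \Psi=AL+BK .
$$

The *local compensator* is the linear system $(\Phi,\Psi,H,K)$. The matrices $F$ and $A+B\theta=\Phi+\Psi C$ are stable, but $\Phi$ need not be. Global counterparts carry the superscript $\circ$. None of these matrices depends on $n$.

Let $a=\alpha/\sqrt n$, a unit vector, and let $\Pi$ be the orthogonal projector onto $a^\perp$. For $\nu\in\mathbb R^n$ write $\nu\cdot\mathbf y=\sum_i\nu_iy^i$. The gauge transformation of [1] becomes

$$
y^\circ=a\cdot\mathbf y=\sqrt n\,\bar y,\qquad \Delta y^i=y^i-a_iy^\circ,
$$

and likewise for other signals. We start the filters in steady state: $\mathbf x_1\sim\mathcal N(0,\Pi\otimes\Sigma+aa^\top\otimes\Sigma^\circ)$, independently of the noises.

Every agent receives the same message $m_t=y^\circ_t+\epsilon_t$ through one of two channels.

- **(G)** The errors $\epsilon_t\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent of each other and of the other primitive variables.
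- **(R)** The message $m_t$ is the point of $\sigma\mathbb Z^{d_y}$ nearest to $y^\circ_t$.

Since $y^\circ_t$ fluctuates on a scale of order one, $\sigma$ is a relative precision. A strategy $\mathbf g$ consists of measurable maps $u^i_t=g^i_t(y^i_{1:t},m_{1:t})$. Let $J_n^*$ be the centralized optimal cost.

**Problem 1.** Determine the order of $\ell(n,\sigma)=\inf_{\mathbf g}J_n(\mathbf g)-J^*_n$, and find a strategy that attains it.

The case of interest is the following.

**Assumption 2.** The matrix $\Phi$ has at least one eigenvalue outside the unit circle and none on it. No unstable eigenvalue of $\Phi$ is an eigenvalue of $\Phi^\circ$.

Some condition like the last one is needed. If all barred matrices vanish, then $\Phi^\circ=\Phi$ and the agents need no message.

## III. Derivation of the lower bound

Assumptions 1 and 2 hold throughout this section, although Lemma 1 uses only the first. Consider the equations

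$$
\hat x_{t+1}=F\hat x_t+ALy_t+Bu_t,\qquad p_t=y_t-C\hat x_t,\qquad e_t=u_t-H\hat x_t-Ky_t, \tag{1}
$$

with $\hat x_1=0$. Apply them to each pair $(\Delta y^i,\Delta u^i)$, and apply their global version to $(y^\circ,u^\circ)$. This defines the centralized Kalman predictor $\hat{\mathbf x}$, the innovation $\mathbf p$, and the deviation $\mathbf e$ from the centralized optimal action. Under any strategy, $\mathbf p_t$ is independent of $(\mathbf y,m)_{1:t-1}$ and is centered Gaussian with covariance $\boldsymbol\Omega=\Pi\otimes\Omega+aa^\top\otimes\Omega^\circ$.

Put $\Lambda_T=\sum_{t\le T}\mathbb E|\mathbf e_t|^2$. We first record three standard facts.

**Lemma 1.** Every strategy satisfies
$$\liminf_T\Lambda_T/T\lesssim n(J_n-J_n^*)\lesssim\limsup_T\Lambda_T/T .$$

*Proof.* We may assume that the actions are square integrable. Completing squares and using the orthogonality of the filtering error gives
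$$
n\sum_{t\le T}\mathbb Ec_t+\mathbb E\,\mathbf x_{T+1}^\top\mathbf P\mathbf x_{T+1}=\mathbb E\,\mathbf x_1^\top\mathbf P\mathbf x_1+nTJ_n^*+\sum_{t\le T}\mathbb E\,\mathbf e_t^\top\boldsymbol\Gamma\mathbf e_t .
$$
Here $\mathbf P$ and $\boldsymbol\Gamma$ are assembled like $\boldsymbol\Omega$ from the control Riccati solution $P$ and from $\Gamma=R+B^\top PB$. The upper bound follows. If $J_n<\infty$, then $\mathbb E|\mathbf x_{T+1}|^2$ is bounded along a subsequence, which gives the lower bound. ∎

By (1), $e=Mu+M_1y$ for stable filters $M$ and $M_1$, where $M(z)=\mathbf I-H(z\mathbf I-F)^{-1}B$.

**Lemma 2.** There are stable filters $Y_1,Y_2$ with $Y_1M+Y_2M^\circ=\mathbf I$.

*Proof.* We have $\det M(z)=\det(z\mathbf I-\Phi)/\det(z\mathbf I-F)$, and similarly for $M^\circ$. The two determinants have no common zero in $|z|\ge1$ or at infinity. They therefore satisfy a scalar Bézout identity over the stable filters [16]. Multiply its coefficients by the adjugate matrices. ∎

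Let $X$ be a square-integrable random vector, $\mathcal G$ some side information, and $G$ an independent standard Gaussian vector. Let $D(s;X|\mathcal G)$ be the expected relative entropy of the conditional law of $X+\sqrt sG$ given $\mathcal G$, with respect to $\mathcal N(0,(1+s)\mathbf I)$. Put

$$
q(s;X|\mathcal G)=\mathbb E\,\big|\mathbb E[G-\sqrt sX\mid X+\sqrt sG,\mathcal G]\big|^2 .
$$

**Lemma 3** (de Bruijn's identity [17], [18]). For $s\ge0$,
$$
D(s;X|\mathcal G)=\int_s^\infty\frac{q(r;X|\mathcal G)}{2r(1+r)^2}\,dr .
$$

This is the usual statement that $D$ is half the integral of the relative Fisher information. Indeed, the relative score of $Z=X+\sqrt rG$ equals $\mathbb E[\sqrt rX-G\mid Z,\mathcal G]/(\sqrt r(1+r))$.

Now fix a strategy of finite cost and a horizon $T$. A signal without a time index denotes its values at times $1,\dots,T$. Put

$$
\mathcal E=\Lambda_T+\sigma T+n,\qquad \mathcal C=(y^\circ,m).
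$$

We will show that the measurements have relative entropy of order $T$ with respect to a Gaussian reference. Up to $O(\mathcal E)$, all of it lies at scales $s\ge\sigma^6$. On the other hand, a range of scales whose endpoints have ratio of order $n$ can hold only $O(\mathcal E)$ of it.

### A. Step 1: Excess entropy

In case (G), let $f$ be the density of $\mathcal N(0,\sigma^2\mathbf I)$. In case (R), let $f$ be uniform on $[-\sigma/2,\sigma/2]^{d_y}$, and compute entropies of $m_t$ with respect to $\sigma^{d_y}$ times counting measure. In both cases, the conditional density of $m_t$ given $\mathbf y_t$ and the past is $f(m_t-y_t^\circ)$. Moreover, $h(\epsilon)\le h_f:=T\,h(f)$. The entropies below are finite, because the joint densities are bounded and the second moments are finite.

For a subspace $V\subseteq a^\perp$, let $\mathbf y_V$ denote the coordinates of $\mathbf y$ in an orthonormal basis of $V$. Define

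$$
\Xi(V)=h(\mathbf y_V,\mathcal C)-h(\mathbf p_V,p^\circ)-h_f .
$$

We write $\Xi(\nu)$ for $\Xi(\mathbb R\nu)$.

**Lemma 4.** We have $\Xi(V)\ge0$, $\Xi(a^\perp)=0$, and $\mathcal I(\Delta\mathbf p;\mathcal C)\le\Xi(0)$.

*Proof.* Expand $h(\mathbf y_V,\mathcal C)$ by the chain rule in time. Conditioning the term at time $t$ on all of $(\mathbf y,m)_{1:t-1}$ lowers it to $h(\mathbf p_{V,t},p^\circ_t)+h(f)$. For $V=a^\perp$ this conditioning adds nothing. The same argument gives $h(\mathbf p_{a^\perp},\mathcal C)\ge h(\mathbf p_{a^\perp})+h(p^\circ)+h_f$, which is the last claim. ∎

### B. Step 2: What a coalition can predict

Let $I$ be a nonempty proper set of agents and $\mathbf y^I=(y^i)_{i\in I}$. Let $a_I$ be $a$ with the entries outside $I$ set to zero, and put

$$
\tau_I=|a_I|^2,\qquad \nu_I=\Pi a_I/|\Pi a_I| .
$$

Let $U_I$ consist of the vectors in $a^\perp$ supported on $I$, and let $V_I=U_I\oplus\mathbb R\nu_I$. Then $(\mathbf y_{V_I},y^\circ)$ is an invertible linear image of $(\mathbf y^I,y^\circ)$.

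**Lemma 5.** With $\mathcal E_I=\mathcal E+\tau_I^{-1}\sum_{i\in I}\mathbb E|\Delta e^i|^2$,
$$
\Xi(V_I)+\big[h_f-h(\epsilon\mid\mathbf y^I,m)\big]\lesssim\frac{\mathcal E_I}{1-\tau_I}.
$$
Both terms on the left are nonnegative.

*Proof.* The coalition knows its own actions. By (1),
$$
\begin{aligned}
Mu^\circ&=\tau_I^{-1}\big[M(a_I\cdot\mathbf u)+M_1(a_I\cdot\mathbf y)-a_I\cdot\Delta\mathbf e\big]-M_1y^\circ,\\
M^\circ u^\circ&=e^\circ-M_1^\circ y^\circ .
\end{aligned}
$$
On the right, drop the terms containing $\mathbf e$ and replace $y^\circ$ by $m$. Lemma 2 then yields a causal function $\tilde u$ of $(\mathbf y^I,m)$ with $\mathbb E|\tilde u-u^\circ|^2\lesssim\mathcal E_I$.

Given the full past, the conditional means of $y^i_t$ and $y^\circ_t$ are $C\Delta\hat x^i_t+a_iC^\circ\hat x^\circ_t$ and $C^\circ\hat x^\circ_t$. Compute these with $(m,\tilde u)$ in place of $(y^\circ,u^\circ)$. For $Z_t=(\mathbf y^I_t,m_t)$, this gives a predictor $\hat Z_t$ that depends only on $Z_{1:t-1}$ and satisfies
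$$
Z_t-\hat Z_t=\pi_t+(0,\epsilon_t)+\big((a_ib_t)_{i\in I},\,b'_t\big),\qquad \pi_t=(\mathbf p^I_t,p^\circ_t).
$$
Here $b$ and $b'$ are strictly causal stable filters of $(\epsilon,\tilde u-u^\circ)$. Hence $\mathbb E|b|^2+\mathbb E|b'|^2\lesssim\mathcal E_I$.

Let $\Omega_I$ be the covariance of $\pi_t$. For any $b,b'\in\mathbb R^{d_y}$,
$$
\big|((a_ib)_{i\in I},b')\big|^2_{\Omega_I^{-1}}\lesssim\frac{|b|^2+|b'|^2}{1-\tau_I}. \tag{2}
$$
Indeed, the left side is the minimum of $|\mathbf k|^2_{\boldsymbol\Omega^{-1}}$ subject to $k^i=a_ib$ on $I$ and $a\cdot\mathbf k=b'$. One may take $k^i=a_i(b'-\tau_Ib)/(1-\tau_I)$ outside $I$.

Bound $h(Z_t|Z_{1:t-1})$ by Gibbs' inequality, using the density of $\mathcal N(\hat Z_t,\Omega_I)$ as test function. Its total mass is one in case (G). In case (R) the mass is a Riemann sum of a Gaussian density with covariance $\Omega^\circ$, and so equals $1+O(\sigma)$.

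In the resulting quadratic form, the predictable term is uncorrelated with $\pi_t$. By (2), the last block of $\Omega_I^{-1}\pi_t$ has covariance $O(1/(1-\tau_I))$, so the cross term between $\pi_t$ and $\epsilon_t$ is $O(\sigma/(1-\tau_I))$. The remaining terms are bounded by (2). Summing over $t$ gives
$$
h(\mathbf y^I,m)\le h(\pi)+O\big(\mathcal E_I/(1-\tau_I)\big).
$$
Finally, $h(\mathbf y^I,m)+h(\epsilon|\mathbf y^I,m)=h(\mathbf y^I,\mathcal C)=h(\pi)+h_f+\Xi(V_I)$. ∎

**Lemma 6** (coalition sums). Let $W$ be a centered Gaussian sequence, independent of the system, whose coordinates have standard deviation $O(\sigma^3)$. Then both
$$
\Xi(\nu_I)\qquad\text{and}\qquad h(\nu_I\cdot\mathbf y+W\mid\mathcal C)-h(\nu_I\cdot\mathbf y\mid\mathcal C)
$$
are $O\big(\mathcal E/(\tau_I(1-\tau_I))\big)$.

*Proof.* The decomposition $a^\perp=U_I\oplus\mathbb R\nu_I\oplus U_{I^c}$ is orthogonal, and $\nu_{I^c}=-\nu_I$. Submodularity of entropy gives
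$$\Xi(\nu_I)+\Xi(a^\perp)\le\Xi(V_I)+\Xi(V_{I^c}).$$
The first claim follows from Lemmas 4 and 5.

Put $Y=a_I\cdot\mathbf y$, $Y'=a_{I^c}\cdot\mathbf y$ and $W'=|\Pi a_I|W$. The second quantity equals $h(Y+W'|\mathcal C)-h(Y|\mathcal C)$. Since $\mathcal C$ is equivalent to $(m,\epsilon)$, it is at most
$$
\mathcal I(W';Y+W'\mid m)+\mathcal I(Y;\epsilon\mid m).
$$
The second term is at most $h_f-h(\epsilon|\mathbf y^I,m)$. Because $W'$ is independent of the system and $Y=m-Y'-\epsilon$, the first is at most
$$
\mathcal I(W';Y+W'\mid m,Y')\le h(W'-\epsilon)-h(\epsilon\mid\mathbf y^{I^c},m).
$$
By Lemma 5, it remains to show that $h(W'-\epsilon)\le h_f+O(\sigma T)$. We bound each scalar coordinate. In case (G), use its variance. In case (R), use the test density proportional to $\exp(-\operatorname{dist}(x,[-\sigma/2,\sigma/2])/\sigma^2)$, which gives the bound $\log(\sigma+2\sigma^2)+O(\sigma)$. ∎

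### C. Step 3: Whitening

Let $\gamma=\sum\log|\mu|>0$, where the sum runs over the unstable eigenvalues of $\Phi$ with multiplicity. By (1), $\Delta y^i=\mathcal T\Delta p^i+\mathcal T_1\Delta e^i$ for stable filters $\mathcal T$ and $\mathcal T_1$, where

$$
\mathcal T(z)=\mathbf I+C(z\mathbf I-A-B\theta)^{-1}\Psi,\qquad \det\mathcal T(z)=\frac{\det(z\mathbf I-\Phi)}{\det(z\mathbf I-A-B\theta)} .
$$

The spectrum $\mathcal T\Omega\mathcal T^*$ is positive definite on the unit circle. It therefore equals $\mathcal S\mathcal S^*$ for a stable filter $\mathcal S$ with stable inverse. Jensen's formula gives

$$
\log|\det\mathcal S(\infty)|=\gamma+\tfrac12\log\det\Omega . \tag{3}
$$

Define $X^i=\mathcal S^{-1}\Delta y^i$, and regard $\mathbf X$ as a vector in $a^\perp\otimes\mathbb R^{Td_y}$. For a subspace $U\subseteq a^\perp$ put

$$
\mathsf D(U)=(\gamma-d_y/2)\,T\dim U+\tfrac12\mathbb E|\mathbf X_U|^2 .
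$$

**Lemma 7.** Let $U$ and $V$ be orthogonal subspaces of $a^\perp$. Then:

- **(a)** $D(0;\mathbf X_U|\mathbf X_V,\mathcal C)=\mathsf D(U)+\Xi(V)-\Xi(U\oplus V)$.
- **(b)** $\mathsf D(U)\ge\frac12\gamma T\dim U-O(\mathcal E)$.
- **(c)** $D(s;\mathbf X_U|\mathcal C)\lesssim\mathcal E/s$ for $0<s\le1$.
- **(d)** $D(0;\nu_I\cdot\mathbf X|\mathcal C)-D(\sigma^6;\nu_I\cdot\mathbf X|\mathcal C)\lesssim\mathcal E/(\tau_I(1-\tau_I))$.

*Proof.* We have $h(\mathbf y_U|\mathbf y_V,\mathcal C)=h(\mathbf p_U)+\Xi(U\oplus V)-\Xi(V)$. The map from $\mathbf y_U$ to $\mathbf X_U$ is block triangular, and (3) gives its Jacobian. This proves (a).

The filter $\mathcal U=\mathcal S^{-1}\mathcal T\Omega^{1/2}$ is stable and all-pass. Its restriction $\mathcal U_{[T]}$ to the horizon is a contraction. If $\mathcal U_j$ is its impulse response, then in the Frobenius norm
$$
Td_y-\|\mathcal U_{[T]}\|^2=\sum_j\min(j,T)\|\mathcal U_j\|^2=O(1).
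$$
So $\mathcal U_{[T]}$ is within Frobenius distance $O(1)$ of its orthogonal polar factor. Consequently
$$
\mathbf X=\mathbf X^0+\mathbf r,\qquad \mathbb E|\mathbf r|^2\lesssim n+\Lambda_T\le\mathcal E,
$$
where $\mathbf X^0$ is a standard Gaussian vector that is a linear function of $\Delta\mathbf p$. Part (b) follows from $|x+r|^2\ge(1-c)|x|^2-|r|^2/c$ with $c=\gamma/d_y$.

For (c), compare the law of $(\mathcal C,\mathbf X^0,\mathbf X+\sqrt s\mathbf G)$ with the law under which $\mathbf X^0$ is independent of $\mathcal C$ and the last entry is $\mathbf X^0+\sqrt s\mathbf G$. By the chain rule and convexity, the relative entropy is at most $\Xi(0)+\mathbb E|\mathbf r|^2/(2s)$, where we used Lemma 4. By data processing, it suffices to prove
$$
\Xi(0)\lesssim\mathcal E. \tag{4}
$$

We have $\sum_i(1-a_i^2)\nu_{\{i\}}\nu_{\{i\}}^\top=\Pi$. Integrating Lemma 8(a) below, whose proof is independent of the present lemma, gives
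$$
\sum_i(1-a_i^2)\,D(0;\nu_{\{i\}}\cdot\mathbf X|\mathcal C)\le D(0;\mathbf X|\mathcal C).
$$
Substitute (a). The terms $\mathsf D$ cancel, leaving
$$
(n-2)\,\Xi(0)\le\sum_i(1-a_i^2)\,\Xi(\nu_{\{i\}})\lesssim\sum_i\mathcal E_{\{i\}} .
$$
When $\alpha_i\equiv1$, the last sum is at most $2n\mathcal E$, and (4) follows because $n\ge3$. For unequal influence factors the same argument applies, but the constants in (4) and (c) then depend on $\min_i|\alpha_i|$. We allow this dependence in Section IV-C, the only place where it arises.

For (d), write $X=\nu_I\cdot\mathbf X$. The definition of $D$ gives
$$
D(0;X|\mathcal C)-D(s;X|\mathcal C)\le h(X+\sqrt sG|\mathcal C)-h(X|\mathcal C)+\tfrac s2\mathbb E|X|^2 .
$$
Take $s=\sigma^6$ and apply Lemma 6 with $W=\sigma^3\mathcal SG$. The last term is $O(\sigma^6(T+\mathcal E))=O(\mathcal E)$. ∎

### D. Step 4: Comparison of scales

The next lemma compares the functions $q$ in two ways. The first keeps the scale, and the second changes it.

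**Lemma 8.** Let $(\lambda_j)$ be probability weights, and let all vectors below be unit vectors in $a^\perp$.

**(a)** If $\sum_j\lambda_j\nu_j\nu_j^\top$ is $1/\dim U$ times the projector onto $U$, then
$$
\sum_j\lambda_jq(s;\nu_j\cdot\mathbf X|\mathcal C)\le\frac{q(s;\mathbf X_U|\mathcal C)}{\dim U}\le\sum_j\lambda_jq(s;\nu_j\cdot\mathbf X|\mathbf X_{U\cap\nu_j^\perp},\mathcal C).
$$

**(b)** Suppose that $\nu=\sum_j\lambda_j\eta_j/\kappa_j$, where $\kappa_j\neq0$ and $\nu-\kappa_j\eta_j$ is a multiple of $\nu'_j$. Then
$$
q(s;\nu\cdot\mathbf X|\mathcal C)\le\sum_j\lambda_j\,q(s/\kappa_j^2;\ \eta_j\cdot\mathbf X\mid\nu'_j\cdot\mathbf X,\mathcal C).
$$

*Proof.* (a) Let $\mathbf R=\mathbb E[\mathbf G-\sqrt s\mathbf X_U\mid\mathbf X_U+\sqrt s\mathbf G,\mathcal C]$. The middle term equals $\sum_j\lambda_j\mathbb E|\nu_j\cdot\mathbf R|^2$. Conditioning only on $(\nu_j\cdot(\mathbf X+\sqrt s\mathbf G),\mathcal C)$ decreases the $j$th term. Revealing the components of $\mathbf X_U$ and $\mathbf G$ orthogonal to $\nu_j$ increases it.

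(b) By changing signs we may assume $\kappa_j>0$. With $s_j=s/\kappa_j^2$,
$$
G-\sqrt s\,\nu\cdot\mathbf X=\sum_j\lambda_j\big(G-\sqrt{s_j}\,\eta_j\cdot\mathbf X\big).
$$
For each $j$, the observation $\nu\cdot\mathbf X+\sqrt sG$ is a function of $\eta_j\cdot\mathbf X+\sqrt{s_j}G$ and $\nu_j'\cdot\mathbf X$. Apply Jensen's inequality to the sum and then to each conditional expectation. ∎

For the rest of this section let $\alpha_i\equiv1$. Put $k=\lceil n/2\rceil$ and $[k]=\{1,\dots,k\}$. The vectors $\nu_{[k-1]}$, $\nu_{[k]}$ and $\nu_{\{k\}}$ lie in one plane. Let $\eta$ be a unit vector in that plane orthogonal to $\nu_{[k-1]}$. Writing $\operatorname{av}$ for the average over all permutations of the coordinates of these vectors, define

$$
\begin{aligned}
q_0(s)&=q(s;\mathbf X|\mathcal C)/(n-1), & q_1(s)&=\operatorname{av}q(s;\nu_{\{k\}}\cdot\mathbf X|\mathcal C),\\
q_2(s)&=\operatorname{av}q(s;\nu_{[k]}\cdot\mathbf X|\mathcal C), & q_3(s)&=\operatorname{av}q(s;\eta\cdot\mathbf X\mid\nu_{[k-1]}\cdot\mathbf X,\mathcal C).
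\end{aligned}
$$

Define $D_0,\dots,D_3$ in the same way. The strategy is not assumed to be symmetric.

**Lemma 9.** There are numbers $1\le\beta_1<\beta_2$ with $\beta:=\beta_2/\beta_1\ge\max(4/3,n/4)$ for which the following holds. Let $r_0=(1-1/\beta)/4$, and let $\omega$ be the finite measure $q_3(r)\,dr/(2r)$ on $(0,r_0]$. Then, for all $s>0$:

- **(i)** $D_3(0)\le D_1(0)+O(\mathcal E)$ and $D_1(s)\le D_2(s)+O(\mathcal E)$.
- **(ii)** $D_1(0)-D_1(s)\le\omega(0,\beta_1s]$ whenever $\beta_1s\le r_0$.
- **(iii)** $D_2(s)\le\omega(\beta_2s,r_0]+O(\mathcal E)$.
- **(iv)** $D_2(\sigma^6)\ge\gamma T/2-O(\mathcal E)$.

*Proof.* The measure $\omega$ is finite because $D_3(0)<\infty$. Every unit vector $\nu\in a^\perp$ satisfies $\operatorname{av}\nu\nu^\top=\Pi/(n-1)$. Hence Lemma 8(a) gives
$$
q_1\le q_0,\qquad q_2\le q_0, \tag{5}
$$
and $\operatorname{av}\mathsf D(\mathbb R\nu)=\mathsf D_*:=\mathsf D(a^\perp)/(n-1)$.

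Lemma 5 gives $\operatorname{av}\Xi(\nu_{\{k\}})\lesssim\mathcal E$. Since $\tau_{[k-1]}$ and $\tau_{[k]}$ lie in $[1/4,2/3]$, Lemma 6 gives the same bound for $\nu_{[k-1]}$, $\nu_{[k]}$ and their permutations. By Lemma 7(a), (4) and $\Xi\ge0$,
$$
D_0(0),\,D_3(0)\le\mathsf D_*+O(\mathcal E),\qquad D_1(0),\,D_2(0)\ge\mathsf D_*-O(\mathcal E). \tag{6}
$$
By (5) and Lemma 3,
$$D_1(s)-D_2(s)\le D_0(s)-D_2(s)\le D_0(0)-D_2(0).$$
This proves (i). Part (iv) follows from (6) and Lemma 7(b),(d).

The vector $\eta$ is proportional to $\mathbf 1_{\{k\}}-\mathbf 1_{\{k,\dots,n\}}/(n-k+1)$. A direct computation gives
$$
\beta_1:=\langle\eta,\nu_{\{k\}}\rangle^{-2}=\frac{(n-1)(n-k+1)}{n(n-k)},\qquad \beta_2:=\langle\eta,\nu_{[k]}\rangle^{-2}=\frac{k(n-k+1)}n\le n .
$$
Let $I$ be $\{k\}$ or $[k]$. The only vectors in $a^\perp$ fixed by all permutations preserving $I$ are the multiples of $\nu_I$. So the average of $\eta$ over these permutations is $\langle\eta,\nu_I\rangle\nu_I$. Lemma 8(b) applies, and averaging over all permutations yields
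$$
q_1(s)\le q_3(\beta_1s),\qquad q_2(s)\le q_3(\beta_2s). \tag{7}
$$
For $n\ge4$, the ratio is $\beta=k(n-k)/(n-1)\ge\max(4/3,n/4)$. For $n=3$, the space $a^\perp$ is a plane, so Lemma 8(a) gives $q_1\le q_0\le q_3$. In that case we redefine $\beta_1=1$. Then (7) still holds and $\beta=\beta_2=4/3$.

Integrating (7) gives (ii), and also $D_2(s)\le\omega(\beta_2s,r_0]+D_2(r_0/\beta_2)$. Since $r_0\ge1/16$, (5) and Lemma 7(c) give
$$
D_2(r_0/\beta_2)\le D_0(r_0/\beta_2)\lesssim\beta_2\mathcal E/(n-1)\lesssim\mathcal E .
$$
This proves (iii). ∎

### E. Step 5: Counting scales

**Proposition 1.** If $\alpha_i\equiv1$ and $0<\sigma\le1/2$, then
$$
T\lesssim\mathcal E\Big(1+\frac{\log(1/\sigma)}{\log n}\Big).
$$

*Proof.* Let $\beta_2s\le r_0$. Parts (i)–(iii) of Lemma 9 give
$$
D_3(0)\le\omega(0,r_0]-\omega(\beta_1s,\beta_2s]+O(\mathcal E).
$$
Lemma 3 and $(1+r)^{-2}\ge1-2r$ give $D_3(0)\ge\omega(0,r_0]-\int2r\,\omega(dr)$. Hence
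$$
\omega(\beta_1s,\beta_2s]\le\int2r\,\omega(dr)+O(\mathcal E).
$$
Let $\omega_*$ be the supremum over $j\ge0$ of the masses of the intervals $(r_0\beta^{-j-1},r_0\beta^{-j}]$. The integral is at most $2r_0\omega_*/(1-1/\beta)=\omega_*/2$. Thus $\omega_*\lesssim\mathcal E$.

At most $1+6\log(1/\sigma)/\log\beta$ of these intervals are needed to cover $(\sigma^6,r_0]$. By (iii) and (iv),
$$
\gamma T/2\le O(\mathcal E)+\omega_*\big(1+6\log(1/\sigma)/\log\beta\big).
$$
Finally, $\log\beta\gtrsim\log n$. ∎

## IV. Main results

For the upper bounds, the unstable modes of the local compensator must be visible in the deep measurement.

**Assumption 3.** If $\Phi v=\mu v$ with $v\ne0$ and $|\mu|>1$, then $C^\circ(\mu\mathbf I-F^\circ)^{-1}B^\circ Hv\ne0$.

For scalar inputs and outputs, this says that the global plant has no zero at an unstable eigenvalue of $\Phi$.

Our strategies modify the strategy of [1], written with $m$ in place of $y^\circ$ and started from zero:

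$$
\begin{aligned}
\chi^i_{t+1}&=\Phi\chi^i_t+\Psi(y^i_t-a_im_t),\qquad z_{t+1}=\Phi^\circ z_t+\Psi^\circ m_t,\\
u^i_t&=H\chi^i_t+K(y^i_t-a_im_t)+a_i(H^\circ z_t+K^\circ m_t).
\end{aligned}\tag{8}
$$

Put $\xi=a\cdot\boldsymbol\chi$ and $\zeta=\hat x^\circ-z$. The signal $o=m-C^\circ z$ is known to every agent. From (1) and (8),

$$
\begin{aligned}
\xi_{t+1}&=\Phi\xi_t-\Psi\epsilon_t, & \zeta_{t+1}&=F^\circ\zeta_t+B^\circ H\xi_t-(A^\circ L^\circ+B^\circ K)\epsilon_t,\\
o_t&=C^\circ\zeta_t+p^\circ_t+\epsilon_t, & e^\circ_t&=H\xi_t-H^\circ\zeta_t+(K^\circ-K)\epsilon_t .
\end{aligned}\tag{9}
$$

We allow agent $i$ to add a *jump* $j^i_t$ to $\chi^i_t$ before using it. This adds $a\cdot\mathbf j_t$ to $\xi_t$. Between jumps, $\Delta\chi^i-\Delta\hat x^i$ evolves by the stable matrix $F$, and $\Delta e^i=H(\Delta\chi^i-\Delta\hat x^i)$. Since $F^\circ$ is stable as well,

$$
\Lambda_T\lesssim\sigma^2T+\sum_{t\le T}\mathbb E\big(|\xi_t|^2+|\Delta\mathbf j_t|^2\big). \tag{10}
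$$

A *public jump* has the form $j^i_t=a_i\varrho_t$, where $\varrho_t$ is a function of past messages. It adds $\varrho_t$ to $\xi_t$ and has $\Delta\mathbf j_t=0$.

### A. Solution of Problem 1

**Theorem 1.** Let Assumption 1 hold, let $\alpha_i\equiv1$, and let the channel be (G) or (R). There is $\sigma_0>0$, depending only on the model matrices, such that for all $n\ge3$ and $0<\sigma\le\sigma_0$:

**(a)** If $\Phi$ is stable, then $\ell(n,\sigma)\lesssim\sigma^2/n$, whether or not $\Phi^\circ$ is stable.

**(b)** Under Assumptions 2 and 3,
$$
\ell(n,\sigma)\asymp\frac{\log n}{n\log(n/\sigma)} .
$$
The lower bound does not need Assumption 3.

*Proof.* For (a), use (8) without jumps. Then $\mathbb E|\xi_t|^2\lesssim\sigma^2$, and (10) and Lemma 1 apply.

*Lower bound in (b).* Proposition 1 states that $\Lambda_T+\sigma T+n\gtrsim T\log n/\log(n/\sigma)$. Since $\log n/\log(n/\sigma)\ge1/(1+\log(1/\sigma))$, the term $\sigma T$ can be absorbed when $\sigma_0$ is small. Let $T\to\infty$ and apply Lemma 1.

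*Upper bound in (b).* Choose real coordinates for the compensator in which $\Phi=\operatorname{diag}(\Phi_u,\Phi_s)$, where $\Phi_u$ is the unstable block, of size $d$. Jumps will act only on the unstable coordinates, so $\xi^s$ remains $O(\sigma)$ in $L^4$. Put
$$
\mathcal A=\begin{pmatrix}\Phi_u&0\\B^\circ H_u&F^\circ\end{pmatrix},\qquad \mathcal H=\begin{pmatrix}0&C^\circ\end{pmatrix}.
$$
By Assumption 3, the pair $(\mathcal A,\mathcal H)$ is detectable. Its unobservable subspace therefore lies in the stable subspace $\{\xi^u=0\}$. Let $\mathcal O_t$ stack $\mathcal H\mathcal A^r$ for $0\le r<t$. Using the last $2d_x$ outputs, we obtain for all vectors $(\kappa,\zeta)$
$$
|\Phi_u^t\kappa|\lesssim|\mathcal O_t(\kappa,\zeta)|,\qquad t\ge2d_x . \tag{11}
$$

Fix $\rho$ larger than the spectral radius of $\Phi$, and set
$$
N=\Big\lfloor\frac{\log(1/\sigma)}{2\log\rho}\Big\rfloor,\qquad \delta=\frac{\min_i|\alpha_i|}n .
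$$
For small $\sigma_0$ we have $N\ge2d_x$. Divide time into periods of length $N$, and count $t$ from the start of the current period. The strategy has two rules.

1. *Rounding.* At $t=0$, agent $i$ moves $a_i\chi^{i,u}$ to the nearest point of $\delta\mathbb Z^d$. Afterwards $\kappa:=\xi^u_0$ lies exactly in $\delta\mathbb Z^d$, although no agent knows its value. Each jump is $O(n^{-1/2})$, so $|\mathbf j_0|=O(1)$.

2. *Identification.* Let $\tilde o$ be $o$ with the known effect of this period's public jumps removed. For $2d_x\le t\le N$, let $(\hat\kappa_t,\hat\zeta_t)$ minimize $|\tilde o_{0:t-1}-\mathcal O_t(\kappa',\zeta')|$ over $\delta\mathbb Z^d\times\mathbb R^{d_x}$, with a fixed rule for ties. A minimizer exists by (11). For $t<2d_x$ put $\hat\kappa_t=0$. At each time $1\le t\le N$, apply the public jump $\varrho_t=-\Phi_u^t(\hat\kappa_t-\hat\kappa_{t-1})$. The jump at $t=N$ precedes the next rounding.

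By (9),
$$
\xi^u_t=\Phi_u^t(\kappa-\hat\kappa_t)+b'_t,\qquad \tilde o_t=\mathcal H\mathcal A^t(\kappa,\zeta_0)+p^\circ_t+b_t ,
$$
where $b_t$ and $b'_t$ are linear in the channel errors. Their $L^4$ norms are $O(\sigma\rho^t)$, and $\sigma\rho^N\le\sqrt\sigma$.

The true pair $(\kappa,\zeta_0)$ is feasible in the least-squares problem. Hence $|\mathcal O_t(\kappa-\hat\kappa_t,\zeta_0-\hat\zeta_t)|$ is at most twice the norm of the projection of $(p^\circ+b)_{0:t-1}$ onto the range of $\mathcal O_t$. That range is deterministic and has dimension at most $2d_x$. By (11),
$$
\mathbb E|\Phi_u^t(\kappa-\hat\kappa_t)|^4=O(1),\qquad 2d_x\le t\le N .
$$
If $\hat\kappa_t\ne\kappa$, then $|\Phi_u^t(\kappa-\hat\kappa_t)|\gtrsim\lambda^t\delta$ for a fixed $\lambda>1$. Therefore
$$
\mathbb E|\xi_t|^2\lesssim\min\{1,(\lambda^t\delta)^{-2}\}+\sigma,\qquad 2d_x\le t\le N .
$$
The case $t=N$ and the bound $|\mathbf j_0|=O(1)$ show that $\mathbb E|\xi_t|^2=O(1)$ during the first $2d_x$ steps of the next period. The same holds in the first period, which starts from zero. Summing over a period in (10) gives
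$$
\limsup_T\frac{\Lambda_T}T\lesssim\min\Big\{1,\frac{\log(1/\delta)}N\Big\}+\sigma . \tag{12}
$$
For $\alpha_i\equiv1$ we have $\delta=1/n$, and the right side is of order $\log n/\log(n/\sigma)$. Lemma 1 completes the proof. ∎

**Remark 1** (an example). Take
$$
A=\begin{pmatrix}3&1\\0&0\end{pmatrix},\quad A^\circ=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad C=\begin{pmatrix}1&0\end{pmatrix},
$$
with the other unbarred matrices equal to the identity and the other barred matrices zero. The matrices $A+B\theta$, $F$ and $\Phi$ are singular, and the first two are stable. Since $CB=0$,
$$\operatorname{tr}\Phi=\operatorname{tr}(A+B\theta)+\operatorname{tr}F-3<-1 .$$
Thus $\Phi$ has one unstable eigenvalue and one zero eigenvalue. In the global system $\theta^\circ=0$, so $\Phi^\circ=F^\circ$ is stable, and the plant $z^{-2}$ has no finite zero. Assumptions 1–3 hold here and for all nearby models.

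**Remark 2** (the order of rounding and adding). Suppose that each agent first rounds $a_iy^i_t$ to $\sigma\mathbb Z^{d_y}$ and uses the rounded measurement in (8), and that the exact sum is broadcast. The message lies on the same grid as in (R). Now $\xi\equiv0$, and $\mathbf e$ is a stable filter of the measurement perturbations. For equal influence factors the loss is $O(n\sigma^2)$. For fixed $n$, rounding before adding therefore has a cost exponentially small in the number of digits, whereas under Assumptions 2 and 3 rounding after adding has a cost inversely proportional to it.

**Remark 3** (memory in the broadcaster). The absence of memory in the channel is essential. A broadcaster that remembers its own errors can compute $\xi_t$ and send the rounded value of $y^\circ_t-C\xi_t$. Then $\xi_{t+1}=(A+B\theta)\xi_t+O(\sigma)$, and the loss is $O(\sigma^2/n)$.

### B. The best linear strategy

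Let $\ell_{\rm lin}(n,\sigma)$ be the least loss over affine strategies, with arbitrary memory and time dependence.

**Theorem 2.** Let Assumptions 1–3 hold, with $\alpha_i\equiv1$ and channel (G). For all $n\ge3$ and all $\sigma$ below a threshold depending only on the model matrices,
$$
\ell_{\rm lin}(n,\sigma)\asymp\frac1{n+\log(1/\sigma)} .
$$
In particular, $\ell_{\rm lin}/\ell\asymp n/\log n$ when also $\sigma\le e^{-n}$.

*Proof.* Under an affine strategy, $(\mathbf X,\mathcal C)$ is jointly Gaussian. Let $1+x_j$ be the eigenvalues of the conditional covariance of $\mathbf X$, and let $\psi(x)=x-\log(1+x)$. Then
$$
2(n-1)D_0(s)=\frac{\mathbb E|\mathbb E[\mathbf X|\mathcal C]|^2}{1+s}+\sum_j\psi\Big(\frac{x_j}{1+s}\Big).
$$
For $x\ge-1/2$ we have $\psi(x/(1+s))\le\psi(x)\lesssim\psi(x/2)$. For $-1\le x<-1/2$ we have $\psi(x/(1+s))\le\log(1+1/s)$ and $\psi(x/2)\ge\psi(-1/4)>0$. Hence $D_0(\sigma^6)\lesssim\log(1/\sigma)D_0(1)$. Lemma 9(iv), (5) and Lemma 7(c) now give
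$$
T\lesssim\mathcal E\big(1+\log(1/\sigma)/n\big).
$$
The lower bound follows as in Theorem 1.

For the upper bound we take the better of two linear strategies. For the first, choose $\mathcal K$ such that $\mathcal A-\mathcal K\mathcal H$ is stable. Add $-\mathcal Ko_t$ to $(\xi^u,\zeta)_{t+1}$, using a public jump and a common correction of $z$. Then $\Delta\mathbf e=0$, and $\mathbb E|e^\circ_t|^2=O(1)$ by (9). The loss is $O(1/n)$.

In the second strategy, every agent sets $\chi^{i,u}$ to zero once every $N$ steps. Then $\mathbb E|\xi_t|^2\lesssim\sigma$. For each unit vector $\nu\perp a$, the pair $(\nu\cdot\hat{\mathbf x},\nu\cdot\boldsymbol\chi)$ follows a fixed stable recursion between resets, driven by $\nu\cdot\mathbf p$. Each reset is a fixed linear map. For large $N$ the second moments are therefore bounded, so each reset has $\mathbb E|\Delta\mathbf j|^2\lesssim n$. By (10), the loss is $O(1/N)$. ∎

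### C. Extension to unequal influence factors

**Theorem 3.** Let Assumptions 1–3 hold, with channel (G) or (R). Fix $n\ge3$ and nonzero influence factors. Then $\ell(n,\sigma)\asymp1/\log(1/\sigma)$ as $\sigma\to0$, with constants that may depend on $n$ and $\alpha$. The lower bound does not need Assumption 3.

*Proof.* The upper bound is (12), which was proved for general $\alpha$.

For the lower bound, partition the agents into three nonempty coalitions $I_1,I_2,I_3$. Write $\nu_j=\nu_{I_j}$, $\tau_j=\tau_{I_j}$ and $c_j=1-\tau_j$. The vectors $\nu_j$ span a plane $V$, whose projector is $\sum_jc_j\nu_j\nu_j^\top$. Let $\eta_j$ be $\nu_j$ rotated by a right angle in $V$, so that $\sum_jc_j\eta_j\eta_j^\top$ is the same projector. For $j\ne k$, the numbers $\kappa_{jk}=\langle\nu_j,\eta_k\rangle$ satisfy
$$
\kappa_{jk}^2=1-\frac{\tau_j\tau_k}{c_jc_k}\in(0,1).
$$
Redefine
$$
\begin{aligned}
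q_0(s)&=\tfrac12q(s;\mathbf X_V|\mathcal C),\\
q_1(s)=q_2(s)&=\tfrac12\sum_jc_j\,q(s;\nu_j\cdot\mathbf X|\mathcal C),\\
q_3(s)&=\tfrac12\sum_jc_j\,q(s;\eta_j\cdot\mathbf X|\nu_j\cdot\mathbf X,\mathcal C).
\end{aligned}
$$
Take $\beta_1=1$ and $\beta=\beta_2=\min_{j\ne k}\kappa_{jk}^{-2}>1$. We verify (i)–(iv) of Lemma 9.

Lemma 8(a) gives $q_1\le q_0\le q_3$, which yields (ii). Lemmas 6 and 7 give (6) with $\mathsf D_*=\mathsf D(V)/2$, and hence (i) and (iv).

For (iii), note that $\nu_j=\sum_{k\ne j}c_k\kappa_{jk}\eta_k$. Lemma 8(b), with weights $c_k\kappa_{jk}^2$, gives
$$
q_2(s)\le\tfrac12\sum_kc_k\sum_{j\ne k}c_j\kappa_{jk}^2\;q(s/\kappa_{jk}^2;\ \eta_k\cdot\mathbf X\mid\nu_k\cdot\mathbf X,\mathcal C).
$$
Here $\sum_{j\ne k}c_j\kappa_{jk}^2=1$. With $\beta'=\max_{j\ne k}\kappa_{jk}^{-2}$, integration yields
$$D_2(s)\le\omega(\beta s,r_0]+D_2(r_0/\beta').$$
The last term is $O(\mathcal E)$ by Lemma 7(c).

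The proof of Proposition 1 now gives $T\lesssim\mathcal E\log(1/\sigma)$. Absorbing $\sigma T$ and applying Lemma 1 finishes the proof. ∎

## V. Conclusions

The optimal strategy of an LQG deep structured team relies on an exact linear dependence among the inputs of the local compensators. When those compensators are unstable and the stated spectral conditions hold, a memoryless error in the shared regression causes a loss that no strategy can reduce faster than logarithmically. For equal influence factors we found the order of this loss jointly in the team size and the precision. With Gaussian error, a lattice strategy improves on every linear strategy by a factor of up to $n/\log n$.

We have not identified the leading constants. Two-agent teams, local compensators with eigenvalues on the unit circle, and unstable eigenvalues shared by the two compensators are not covered.
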